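\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\rowsum}{\operatorname{rowsum}}

\title{Executing a Causal-Discovery Update\\ with One Attention Head per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Karmakar proved that a linear-attention transformer with fixed
weights can perform one update of a continuous causal-discovery solver
exactly, in logarithmic depth. We give a simpler proof. A linear head
multiplies three matrices and transposes the middle one, so it can form
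$RY^\top R$. Iterating $R\gets RY^\top R$ from $R=I$ gives a transposed
matrix power from which both the acyclicity constraint and its gradient
are read off entrywise. The update becomes an eight-line program, and one
lemma turns each line into a layer. This recovers the full theorem, with
the same prompt, depth and weight magnitudes. It uses one head per layer
instead of four and increases none of the resource bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much machinery does a transformer need to run one step of a
causal-discovery solver? \citet[Theorem~4.1]{RK} showed that
$2\lceil\log_2p_{\max}\rceil+8$ layers, with one set of weights, are
enough for all graphs on at most $p_{\max}$ variables. Their solver,
Poly-prox, takes a proximal gradient step on the edge weights and then
updates the multiplier of an acyclicity constraint.

The main task is to evaluate that constraint. Its value involves
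$\tr Y^N$ and its gradient involves $(Y^{N-1})^\top$, where $Y$ is built
from the edge weights and $N$ is a power of two. The original proof
obtains the two powers from two coupled recurrences and then transposes
one of them. It fits these operations into a ten-step schedule on nine
scratch matrices, with up to four heads in a layer, and tracks which
matrices respect the edge mask.

In those recurrences the key of every head is the identity matrix. We put
$Y$ in the key instead. The single recurrence $R\gets RY^\top R$ then
produces $(Y^{N-1})^\top$, already transposed, and the trace is an
entrywise inner product of this matrix with $Y$. The rest of the update
can be transcribed in the order in which it is written. The proof uses no
result of \citet{RK} or of any other paper.

Section~\ref{sec:related} credits earlier work and
Section~\ref{sec:setup} defines the update. Section~\ref{sec:block} gives
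the program, and Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:proofs} states the theorem formally and verifies the
program.

\section{Related Work}
\label{sec:related}

\paragraph{Programming transformers.}
The only earlier proof we know is that of
\citet[Appendices~A.3 and~B]{RK}. We keep their architecture and prompt.
We also follow them in evaluating the constraint twice, summing and
broadcasting through token flags, and thresholding with two ReLUs.
Compiling one general instruction into a layer is a familiar method
\citep{Akyurek,Yang}, as is cancelling a residual connection with a pair
of ReLUs \citep{Liu,Yang}. Lemma~\ref{lem:line} is a version of these
devices. The closest precedent for our recurrence is the Newton--Schulz
step $X\gets2X-XAX$ for matrix inversion, which \citet{Fu} and
\citet{Giannou} implement with attention.

\paragraph{Evaluating acyclicity constraints.}
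The continuous formulation is due to \citet{Zheng} and the polynomial
constraint to \citet{Yu}. \citet{Zhang} evaluate a related constraint and
its gradient by coupled doubling recurrences. Our recurrence is the
classical square-and-multiply method for the exponent $2^s-1$
\citep[\S4.6.3]{Knuth}. Reading both the constraint and its gradient from
one power is not new either: as we recall, it appears as a commented-out
variant in the code accompanying \citet{Zheng}. Our contribution is to
notice that this evaluation, including its transpose, matches the form of
a linear head, and to build the proof around that match.

\section{The Causal-Discovery Update}
\label{sec:setup}

Write $P=p_{\max}$, $s=\lceil\log_2P\rceil$ and $N=2^s$, and let $\odot$
denote the entrywise product. A \emph{valid state} of size $p\le P$ has
three $p\times p$ matrices: a symmetric $\Sigma$, a binary mask $M$ with
zero diagonal, and edge weights $W=M\odot W$. It also has a multiplier
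$\alpha\in\R$ and controls $\lambda,\rho,\gamma\ge0$ and $b\in\{0,1\}$.
Put
\begin{gather*}
Y=I+\tfrac1N\,W\odot W,\qquad h(W)=\tr Y^N-p,\\
\mathcal J(W)=\tfrac12\tr\big[(W-I)^\top\Sigma(W-I)\big]
+\alpha h(W)+\tfrac\rho2h(W)^2 .
\end{gather*}
When $\Sigma$ is a sample covariance, the first term of $\mathcal J$ is
the least-squares loss. One Poly-prox update is
\begin{equation}
W^+=M\odot\soft_{\gamma\lambda}\big(W-\gamma\nabla\mathcal J(W)\big),
\qquad
\alpha^+=\alpha+b\rho\,h(W^+).
\label{eq:update}
\end{equation}
Soft-thresholding acts entrywise, and for $t\ge0$,
\begin{equation}
\soft_t(x)=\operatorname{sign}(x)\max\{|x|-t,0\}
=\relu(x-t)-\relu(-x-t).
\label{eq:soft}
\end{equation}
Cyclicity of the trace gives $\mathrm dh=N\tr(Y^{N-1}\mathrm dY)$, where
$\mathrm dY=\frac2N\,W\odot\mathrm dW$. Since $\Sigma$ is symmetric,
\begin{equation}
\nabla h(W)=2W\odot(Y^{N-1})^\top,\qquad
\nabla\mathcal J(W)=\Sigma(W-I)+\big(\alpha+\rho h(W)\big)\nabla h(W).
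\label{eq:grad}
\end{equation}

\section{How One Head per Layer Executes an Update}
\label{sec:block}

The residual stream is a matrix $Z$ with one row per token. A layer first
adds to $Z$ the outputs $(Z\Theta_Q)(Z\Theta_K)^\top Z\Theta_V$ of its
heads. It then applies
\[
Z\gets Z+\relu(ZU_1)U_2+\big[(ZG_1)\odot(ZG_2)\big]G_3 .
\]
Each column of $U_1$ is a \emph{ReLU unit}, and each pair of corresponding
columns of $G_1,G_2$ is a \emph{bilinear unit}.

There are $p$ variable tokens followed by one control token. Their flags
are the vectors $u=(1,\dots,1,0)^\top$ and $e=(0,\dots,0,1)^\top$ in
$\R^{p+1}$. Every $p\times p$ matrix is stored padded with zeros to size
$(p+1)\times P$. In this notation the prompt of \citet{RK}, of width
$13P+18$, is
\begin{equation}
Z(W,\alpha)=\big[\,I\ \ \Sigma\ \ M\ \ W\ \ 0_{9P}\ \ u\ \ e\ \
\lambda e\ \ \alpha e\ \ \rho e\ \ \gamma e\ \ be\ \ 0_{11}\,\big],
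\label{eq:prompt}
\end{equation}
where $0_k$ stands for $k$ zero columns of scratch space.

Algorithm~\ref{alg:block} is the whole construction. Its scratch space
holds three matrices $Y,R,H$, six columns
$\delta,\tau,\bar\lambda,\bar\alpha,\bar\rho,\bar\gamma$, and a buffer for
the head's output $T$. Each line computes $T$, makes its assignments
simultaneously, and empties the buffer. A column combined entrywise with a
matrix is applied to every column of that matrix.

\begin{algorithm}[ht]
\caption{One update. Each execution of a line is one layer.}
\label{alg:block}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
Line & Head output $T$ & Assignments\\
\midrule
1 & none & $Y\gets I+\frac1N\,W\odot W,\quad R\gets I$\\
2 ($s$ times) & $R\,Y^\top R$ &
  $R\gets T,\quad H\gets2W\odot T,\quad
   \delta\gets\rowsum(Y\odot T)-u$\\
\midrule
3 & $u\,e^\top[\lambda e\ \ \alpha e\ \ \rho e\ \ \gamma e]$ &
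  $[\bar\lambda\ \ \bar\alpha\ \ \bar\rho\ \ \bar\gamma]\gets T$\\
4 & $\bar\rho\,u^\top\delta$ & $H\gets(\bar\alpha+T)\odot H$\\
5 & $\Sigma\,I^\top(W-I)$ &
  $W\gets W-\bar\gamma\odot(T+H),\quad
   \tau\gets\bar\gamma\odot\bar\lambda$\\
6 & none & $W\gets\relu(W-\tau)-\relu(-W-\tau)$\\
7 & none & $W\gets M\odot W$\\
\midrule
\multicolumn{3}{@{}l}{Run lines 1--2 again.}\\
8 & $(be)\,\bar\rho^\top\delta$ &
  $\alpha e\gets\alpha e+T,\quad\text{scratch}\gets0$\\
\end{tabular}
\end{algorithm}

\begin{theorem}[Exact execution with one head per layer]
\label{thm:main}
Informal statement: $2s+8$ layers, each with at most one head and with
weights depending only on $P$, map $Z(W,\alpha)$ to $Z(W^+,\alpha^+)$ for
every valid state of every size $p\le P$.
\end{theorem}

The formal statement, with all resource bounds, is in
Appendix~\ref{app:main}.

\paragraph{Why one recurrence is enough.}
Let $R_0=I$ and $R_{j+1}=R_jY^\top R_j$. Since $2(2^j-1)+1=2^{j+1}-1$,
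induction gives $R_j=(Y^\top)^{2^j-1}$, so $R_s=(Y^{N-1})^\top$. Row $i$
of $Y\odot R_s$ therefore sums to
$\sum_kY_{ik}(Y^{N-1})_{ki}=(Y^N)_{ii}$. Together with \eqref{eq:grad},
this shows that
\begin{equation}
\nabla h(W)=2W\odot R_s,\qquad
h(W)=u^\top\big(\rowsum(Y\odot R_s)-u\big).
\label{eq:key}
\end{equation}

\begin{corollary}[Repeated updates]
\label{cor:repeat}
Suppose that before each update a schedule writes its values of
$\rho,\gamma,b$ into the control token and changes nothing else. Then
$L\ge1$ copies of the block perform $L$ updates exactly, in $L(2s+8)$
layers. Sharing constraint evaluations between consecutive copies reduces
the depth to $L(s+7)+s+1$.
\end{corollary}

\section{Discussion and Conclusion}
\label{sec:discussion}

Several steps of the original argument are no longer needed.
Identity~\eqref{eq:key} replaces the second recurrence, the transposing
head and the appeal to the zero diagonal of $W$. The mask is applied where
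\eqref{eq:update} applies it, so there is no invariant about the support
of intermediate matrices. Indeed, for $P\ge2$ the proof of
Theorem~\ref{thm:main} uses no assumption on $M$ or $W$. Every layer has
the same form, so one lemma supplies all the weights.
Table~\ref{tab:compare} compares the two blocks.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & \citet{RK} & Algorithm~\ref{alg:block}\\
\midrule
Matrix recurrences & two, coupled & one\\
Heads per doubling layer & $3$ & $1$\\
Most heads in any layer & $4$ & $1$\\
Scratch matrices & $9$ & $3$ and a buffer\\
Columns used & $13P+18$ & $8P+15$\\
Bound on ReLU units & $26P+36$ & $20P+36$\\
Bound on bilinear units & $\max\{P+4,2P+1\}$ & $2P$\\
Depth & $2s+8$ & $2s+8$\\
\bottomrule
\end{tabular}
\caption{\textbf{The two constructions.} The prompt, the bound on the key
dimension and the weight magnitudes are the same.}
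\label{tab:compare}
\end{table}

Like the original, the theorem concerns exact real arithmetic. The
rounding analysis and experiments of \citet{RK} refer to their schedule,
and we do not claim them for this one. In particular, line 2 subtracts $1$
from numbers that may be close to $1$, a cancellation that their
recurrences avoid. Their depth lower bound is a separate result and is not
reproved here.

\appendix
\bigskip
{\centering\Large\bfseries Supplementary Materials\par}

\section{Proofs}
\label{app:proofs}
We first turn a line of the program into a layer, and then check what the
program computes and what it costs.

\subsection{Proof of Lemma~\ref{lem:line}}
A \emph{form} is a column $Z\theta$, where $\theta$ is a fixed vector with
entries in $\{0,\pm1\}$. Set aside some columns of $Z$ as a buffer. A
\emph{line} has two parts.
\begin{enumerate}
\item Optionally, it places $T=AB^\top C$ in the leading columns of the
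buffer. All columns of $A$, $B$ and $C$ are forms.
\item It makes simultaneous assignments $x\gets f_x$ to some columns $x$,
including $x\gets0$ for each buffer column. Each $f_x$ is a sum of linear
terms $c\,a$, ReLU terms $c\relu(a)$ and product terms $c\,a\odot a'$.
Here $c$ is a constant, and $a,a'$ are forms that may involve $T$.
\end{enumerate}

\begin{lemma}[One line is one layer]
\label{lem:line}
On inputs whose buffer is zero, a line is executed by one layer with at
most one head, whose key dimension is the number of columns of $B$. The
layer has one bilinear unit per product term. It has one ReLU unit per
ReLU term, two per linear term and two per assigned column. Its weights
are $0$, $\pm1$ and the constants $\pm c$, and they do not depend on the
number of tokens.
\end{lemma}

\begin{proof}
Take the coefficient vectors of $A$ and $B$ as the columns of $\Theta_Q$
and $\Theta_K$. Put those of $C$ in the leading buffer columns of
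$\Theta_V$, and zeros elsewhere. The head then adds $T$ to the empty
buffer and changes nothing else.

The feedforward sublayer must add $f_x-x$ to each assigned column $x$.
Rewrite every linear term, including $-x$, using $a=\relu(a)-\relu(-a)$.
Only ReLU terms and product terms remain. Give each its own unit. The
input weights of the unit are the coefficient vectors of the term's forms.
Its only nonzero output weight is the term's constant, directed to column
$x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\noindent\textbf{Theorem~\ref{thm:main} (Exact execution with one head per
layer).} Let $P\ge1$, $s=\lceil\log_2P\rceil$ and $N=2^s$. Some block of
$2s+8$ layers and width $13P+18$ maps $Z(W,\alpha)$ exactly to
$Z(W^+,\alpha^+)$, as defined by \eqref{eq:prompt} and \eqref{eq:update},
for every valid state of every size $p\le P$. Each layer has at most one
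head, of key dimension at most $P$, at most $20P+36$ ReLU units and at
most $2P$ bilinear units. At most $8P+15$ columns are used. The weights
depend only on $P$, and the nonzero ones have magnitudes in $\{1/N,1,2\}$.

\begin{proof}
If $P=1$, then $M=W=0$ and $h(0)=0$, so the update is the identity and
zero weights suffice. Let $P\ge2$, so that $s\ge1$. Give the buffer
$P+2\ge\max\{P,4\}$ columns. The scratch space of
Algorithm~\ref{alg:block} then has $4P+8$ columns, which fit among the
$9P+11$ zero columns of \eqref{eq:prompt}.

Read column by column, each line of the algorithm is a line in the sense
of Lemma~\ref{lem:line}. The buffer is zero at the start and after every
line. The lemma therefore turns the algorithm into $2(s+1)+6=2s+8$ layers.

\emph{Correctness.} Zero padding commutes with sums, entrywise products
and products $AB^\top C$ of matrices. Also $(tu)\odot A=tA$ for a scalar
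$t$ and a padded matrix $A$. We may thus calculate with $p\times p$
matrices.

The $j$th execution of line 2 has $T=R_j$. By \eqref{eq:key}, lines 1--2
leave
\begin{equation}
H=\nabla h(W),\qquad u^\top\delta=h(W)
\label{eq:sub}
\end{equation}
for the current $W$, whatever $Y,R,H,\delta$ held before.

Since $e^\top e=1$, line 3 sets
$\bar\lambda,\bar\alpha,\bar\rho,\bar\gamma$ to
$\lambda u,\alpha u,\rho u,\gamma u$. Line 4 has $T=\rho h(W)u$, so it
sets $H=(\alpha+\rho h(W))\nabla h(W)$. By \eqref{eq:grad}, line 5
replaces $W$ by $W-\gamma\nabla\mathcal J(W)$, and it sets
$\tau=\gamma\lambda u$. By \eqref{eq:soft}, line 6 applies
$\soft_{\gamma\lambda}$. It sends zero entries to zero, so it preserves
the padding. Line 7 applies the mask and leaves $W^+$.

By \eqref{eq:sub}, the second run of lines 1--2 gives
$u^\top\delta=h(W^+)$. Line 8 therefore has $T=b\rho h(W^+)e$. It writes
$\alpha^+e$ and clears the scratch space. No other column is ever
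assigned, so the output is $Z(W^+,\alpha^+)$.

\emph{Resources.} The program does not mention $p$. Its constants are
$\pm1$, $2$ and $1/N$, and each key has $1$ or $P$ columns. It uses the
$4P+7$ input columns and $4P+8$ scratch columns, or $8P+15$ in all. Lines
1--8 have
\[
P,\quad 2P,\quad 0,\quad P,\quad P+1,\quad 0,\quad P,\quad 0
\]
product terms respectively, so $2P$ bilinear units suffice. Only the
$5P+9$ columns of $W$, $\alpha e$ and the scratch space are ever assigned.
Apart from products, each $f_x$ has at most one linear term or else two
ReLU terms. Each assigned column thus costs at most four ReLU units, for a
total of at most $20P+36$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:repeat}}
\begin{proof}
Since $M$ is binary, $W^+=M\odot W^+$. The output of a block is thus the
prompt of a valid state, and the first claim follows by induction.

The second claim is trivial for $P=1$. For $P\ge2$, delete the opening run
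of lines 1--2 from every block except the first. In every block except the
last, let line 8 clear only the buffer. The deleted lines would recompute
values of $Y,R,H,\delta$ that depend only on $W$, and the preceding block
has left exactly those values in place. The other scratch columns are
assigned before they are read. The iterates are therefore unchanged, and
$(L-1)(s+1)$ layers are saved.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Aky{\"u}rek et~al.(2022)]{Akyurek}
Aky{\"u}rek, E., Schuurmans, D., Andreas, J., Ma, T., and Zhou, D. (2022).
What learning algorithm is in-context learning? Investigations with linear
models. arXiv:2211.15661.

\bibitem[Fu et~al.(2023)]{Fu}
Fu, D., Chen, T., Jia, R., and Sharan, V. (2023).
Transformers learn to achieve second-order convergence rates for
in-context linear regression. arXiv:2310.17086.

\bibitem[Giannou et~al.(2024)]{Giannou}
Giannou, A., Yang, L., Wang, T., Papailiopoulos, D., and Lee, J.~D.
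(2024). How well can transformers emulate in-context Newton's method?
arXiv:2403.03183.

\bibitem[Knuth(1997)]{Knuth}
Knuth, D.~E. (1997). \emph{The Art of Computer Programming, Volume 2:
Seminumerical Algorithms}, third edition. Addison-Wesley.

\bibitem[Liu et~al.(2022)]{Liu}
Liu, B., Ash, J.~T., Goel, S., Krishnamurthy, A., and Zhang, C. (2022).
Transformers learn shortcuts to automata. arXiv:2210.10749.

\bibitem[Roy and Karmakar(2026)]{RK}
Roy, A. and Karmakar, S. (2026). Executing causal structure learning with
linear-attention transformers. arXiv:2610.10395.

\bibitem[Yang et~al.(2025)]{Yang}
Yang, A., Watson, C., Xue, A., Bhattamishra, S., Llarena, J., Merrill, W.,
Dos Santos Ferreira, E., Svete, A., and Chiang, D. (2025).
The transformer cookbook. arXiv:2510.00368.

\bibitem[Yu et~al.(2019)]{Yu}
Yu, Y., Chen, J., Gao, T., and Yu, M. (2019). DAG-GNN: DAG structure
learning with graph neural networks. arXiv:1904.10098.

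\bibitem[Zhang et~al.(2022)]{Zhang}
Zhang, Z., Ng, I., Gong, D., Liu, Y., Abbasnejad, E., Gong, M., Zhang, K.,
and Shi, J.~Q. (2022). Truncated matrix power iteration for differentiable
DAG learning. arXiv:2208.14571.

\bibitem[Zheng et~al.(2018)]{Zheng}
Zheng, X., Aragam, B., Ravikumar, P., and Xing, E.~P. (2018).
DAGs with NO TEARS: Continuous optimization for structure learning.
In \emph{Neural Information Processing Systems}.
Code: \texttt{github.com/xunzheng/notears}.

\end{thebibliography}
\end{document}
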